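# Dichotomies for Approximating Queries on Probabilistic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combined complexity of approximating, with multiplicative error, the probability that a query graph has a homomorphism to a graph whose edges are present independently. Amarilli, van Bremen, Gaspard and Meel classified this problem for four classes of tree-shaped queries and six classes of instances, with and without edge labels, and left two cases open.

On the same instance classes, we classify it for *every* class of polytree queries closed under contracting and subdividing edges (and under relabelling, in the labelled setting). There is an FPRAS if the class includes none of at most five explicit families of trees, and otherwise there is none unless RP = NP. Both open cases admit an FPRAS.

We also give a dichotomy for *all* recursively enumerable classes of query graphs, on acyclic instances and on arbitrary instances. Unless W[1] has randomized fixed-parameter algorithms, a fixed-parameter approximation scheme exists exactly when certain minimal models of the queries have bounded treewidth.

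## 1. Introduction

A *probabilistic graph* is a directed graph, possibly with edge labels, in which each edge is present independently with a given probability. Such graphs are a binary case of tuple-independent probabilistic databases. Evaluating a Boolean conjunctive query on them means computing the probability that a query graph maps homomorphically to the random instance. This is #P-hard even for some fixed queries [DS12]. One therefore looks for a *combined FPRAS*: a randomized multiplicative approximation whose running time is polynomial in the query, the instance and the inverse error.

Van Bremen and Meel [vBM23] gave such an algorithm for self-join-free queries of bounded hypertree width. Amarilli, van Bremen, Gaspard and Meel [ABGM25] then considered queries with self-joins, following the exact classification of [AMS17]. Their queries are one-way paths (1WP), two-way paths (2WP), downward trees (DWT) or polytrees (PT). Their instances come from these four classes, from the acyclic graphs (DAG), or from all graphs (All). Assuming RP ≠ NP, they decide whether an FPRAS exists for every pair of classes except two: unlabelled 1WP and DWT queries on arbitrary instances.

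Since then, Feng, Fu and Guo [FFG26] have found an FPRAS for two-terminal reliability on arbitrary directed graphs, and Chen and Liu [CL26] have extended it to disjoint linkages. Amarilli, Monet and Sagar [AMS26] have studied the exact probability of long walks on instances of bounded treewidth. These results concern particular path properties. We ask which classes of queries can be approximated.

**Main Results.** Call a class of polytrees *closed* if it is preserved by contracting and by subdividing edges. The four query classes above are closed. So are infinitely many others, such as the two-way paths with at most $k$ changes of direction. We classify all closed classes.

**Result 1.1** (Theorem 2.2). *For every closed class of polytree queries and each of the six instance classes, labelled or unlabelled, there is an FPRAS if the query class includes none of the families listed in Table 1. Otherwise there is no FPRAS unless RP = NP.*

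This contains the approximability classification of [ABGM25] and decides its two open cases. Its main algorithmic ingredient applies beyond trees. The *width* of an acyclic query is the least number of directed paths that cover its edges.

**Result 1.2** (Theorem 3.1). *Given a labelled acyclic query of width $w$ and any probabilistic graph, we can approximate in time $n^{O(w)}\mathrm{poly}(1/\epsilon)$ the probability that the instance satisfies the query or contains a directed cycle. Here $n$ is the input size.*

The cycle alternative changes nothing on acyclic instances. It also changes nothing for unlabelled polytree queries, since these map to every directed cycle.

The algorithm runs a Markov chain on a weighted union of events and learns the weights by annealing. This method is due to Jerrum, Sinclair and Vigoda [JSV04], and was applied to reliability in the first version of [FFG26]. We claim no novelty for the method or for its use on reachability. Our step is to apply it to partial matches of a query, where many query edges may use the same random edge. We track a partial match by $w$ vertices moving in topological order, as in the pebble game of Fortune, Hopcroft and Wyllie [FHW80].

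For classes with no closure property, we follow Grohe [G07] and use parameterized complexity. Informally, a graph is a *critical model* of a query if it satisfies the query but stops doing so when any edge is deleted or any vertex is split.

**Result 1.3** (Theorem 5.2). *Assume that W[1] has no randomized fixed-parameter algorithms. A recursively enumerable class of query graphs has a fixed-parameter approximation scheme on All if and only if its critical models have bounded treewidth. The same holds on DAG, with acyclic critical models.*

Here the queries may be cyclic or disconnected, and may have any pattern of self-joins. Minimal models and a related splitting operation were used by Amarilli and Ceylan [AC22] for exact data complexity. A parameterized dichotomy for the different problem of approximately counting query answers is given in [FGRZ21].

**Consequences.** It was suggested in [ABGM25] that the FPRAS for labelled one-way paths might extend to instances of bounded DAG-width. We show that it does not extend to DAG-width 2, unless RP = NP. We also combine Results 1.2 and 1.3 to classify labelled acyclic queries that need not be trees, on DAG instances, for recursively enumerable classes closed under subdivision and relabelling. This uses the assumption of Result 1.3.

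**Paper Structure.** Section 2 gives definitions, the main theorem and our tools. Sections 3 and 4 prove the labelled and unlabelled parts of the theorem. Section 5 treats arbitrary query classes, Section 6 derives consequences, and Section 7 concludes. Appendix A analyses the Markov chain.

## 2. Preliminaries

**Graphs and Homomorphisms.** Graphs are finite and directed, may have loops, and have at most one edge from $u$ to $v$. The edge $(u,v)$ has *tail* $u$ and *head* $v$, and carries one label. In the *unlabelled* setting there is only one label. A *match* of $G$ in $H$ is a homomorphism, that is, a map on vertices that sends each edge to an edge with the same label. We write $G\leadsto H$ if one exists. Queries have at least one edge and no isolated vertices.

**Probabilistic Graphs.** An instance is a graph $H=(V,E)$ with a rational probability $p_e$ for each edge. A *world* is a set $X\subseteq E$, identified with the graph $(V,X)$, and $\mu$ is the product distribution on worlds. An *event* is a set of worlds. It is *increasing* if it is closed under adding edges. We write $m=|E|$, and $n$ for the bit length of the whole input.

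The problem $\mathsf{PHom}(\mathcal G,\mathcal H)$ asks for $\mu(\{X:G\leadsto X\})$, given $G\in\mathcal G$ and $H\in\mathcal H$. To *approximate* a quantity is to compute it within a factor $1\pm\epsilon$ with probability at least $3/4$. An FPRAS does this in time $\mathrm{poly}(n,1/\epsilon)$. For a class $\mathcal G$ of unlabelled graphs, $\mathsf{PHom}_U$ denotes the unlabelled problem, and $\mathsf{PHom}_L$ the problem in which queries and instances are labelled arbitrarily.

**Graph Classes.** A *polytree* (PT) is an orientation of a tree. It is an *out-tree* (DWT) if all edges point away from a root, and an *in-tree* if they all point towards it. The class 2WP consists of the orientations of paths, and 1WP of the directed paths.

*Subdividing* an edge replaces it by a directed path of length two. A *minor* of a polytree is obtained by contracting edges; in particular, every subtree is a minor. A class of unlabelled polytrees is *closed* if it contains the one-edge graph and is preserved by contraction and subdivision. We use the following families, indexed by $k\ge1$.

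- $\mathrm{Path}_k$ is the directed path with $k$ edges.
- $\mathrm{Zig}_k$ is the two-way path $(\to\leftarrow)^k$.
- $\mathrm{Star}^+_k$ has edges $r\to v_i$ for $1\le i\le k$.
- $\mathrm{Hook}^+_k$ has edges $r\to v_i\leftarrow u_i$ for $1\le i\le k$.
- $\mathrm{Comb}^+_k$ has edges $v_1\to\cdots\to v_{k+1}\leftarrow u$, and $v_i\to x_i$ for $1\le i\le k$.

Reversing all edges gives $\mathrm{Star}^-_k$, $\mathrm{Hook}^-_k$ and $\mathrm{Comb}^-_k$. A class *includes* a family if it contains all of its members.

The *width* of an acyclic graph is the least number of directed paths that together contain all its edges. Order the edges by putting $f<f'$ when some directed path uses $f$ before $f'$. By Dilworth's theorem, the width is the largest number of pairwise incomparable edges. An optimal cover can be found in polynomial time by bipartite matching.

**Lemma 2.1.** *A polytree with at most $\ell$ leaves and no $\mathrm{Zig}_k$ minor has width at most $2k\ell$.*

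*Proof.* The tree is covered by the undirected paths from one fixed vertex to the leaves. Each such path consists of at most $2k$ maximal directed segments, since $2k+1$ segments would give a $\mathrm{Zig}_k$ minor. ∎

**The Classification.** We can now state the main theorem.

| Instances $\mathcal H$ | Obstructions for $\mathsf{PHom}_L$ | Obstructions for $\mathsf{PHom}_U$ |
|---|---|---|
| 1WP, 2WP | none | none |
| DWT | Zig, Star⁺ | none |
| PT | Zig, Star⁺, Star⁻ | Zig, Hook⁺, Hook⁻ |
| DAG | Zig, Star⁺, Star⁻ | Zig, Hook⁺, Hook⁻, Comb⁺, Comb⁻ |
| All | Path (always included) | Zig, Hook⁺, Hook⁻, Comb⁺, Comb⁻ |

*Table 1: Obstructions to an FPRAS for closed classes of polytree queries.*

**Theorem 2.2.** *Let $\mathcal G$ be a closed class of polytrees, and fix a cell of Table 1. If $\mathcal G$ includes none of the families in that cell, then the corresponding problem admits an FPRAS. Otherwise it admits no FPRAS unless RP = NP. In the labelled setting, two labels suffice for hardness.*

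In the cells marked "none", the exact probability is computable in polynomial time for all polytree queries [AMS17]; see also [ABGM25, Table 1]. For the other cells, observe that each member of a family is a minor of the next. So if $\mathcal G$ includes none of the listed families, there is a constant $k$ such that no query has the $k$-th member of a listed family as a minor. We state our upper bounds in this form. Their exponents depend on $k$.

**Tools for Upper Bounds.** The first tool is standard.

**Lemma 2.3** ([JVV86, KLM89]). *Let $A_1,\dots,A_r$ be increasing events. Suppose that, uniformly in $i$, membership in $A_i$ is decidable in polynomial time and $\mu(A_i)$ has an FPRAS valid for all edge probabilities. Then $\mu(\bigcup_iA_i)$ can be approximated in time $\mathrm{poly}(r,n,1/\epsilon)$.*

Indeed, conditioning on an edge sets its probability to 0 or 1. Self-reducibility therefore gives an approximate sampler for each $A_i$, and the Karp–Luby estimator applies.

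For the second tool, an *exploration* $D$ is a deterministic procedure that inspects every edge of $E$ once, choosing each edge from the answers obtained so far. Let $D_j(X)$ be the set of the first $j$ edges that it inspects in the world $X$. Let $\top$ be the event containing all worlds.

**Definition 2.4.** Let $\mathcal A$ be a list of nonempty increasing events that contains $\top$. Given $A\in\mathcal A$, $X\in A$ and $S\subseteq E$, a *residual at $S$* is an event $A'\in\mathcal A$ such that:

- **(R1)** $X\setminus S\in A'$;
- **(R2)** every world of $A'$ that contains $X\cap S$ belongs to $A$.

A set $\mathcal D$ of explorations *resolves* $\mathcal A$ if, for every $A\in\mathcal A$ and $X\in A$, there is a chain $\emptyset=S_0\subset\cdots\subset S_m=E$ in which each $S_j$ has a residual and equals $D_j(X)$ for some $D\in\mathcal D$.

The exploration may depend on $A$, $X$ and $j$. Note that $A$ is always a residual at $\emptyset$, and $\top$ is always a residual at $E$. We prove the following in Appendix A.

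**Theorem 2.5.** *Suppose that all $p_e$ are positive and that $\mathcal D$ resolves $\mathcal A$. Then all $\mu(A)$, for $A\in\mathcal A$, can be approximated with $\mathrm{poly}(|\mathcal A|,|\mathcal D|,n,1/\epsilon)$ operations and membership tests.*

**A Tool for Lower Bounds.** As in [ABGM25], we encode monotone 2-CNF formulas. Let $\phi$ have variables $1,\dots,\nu$ and clauses $1,\dots,M$, with $M\ge2$. A pair $(G,H)$ with distinguished edges $e_1,\dots,e_\nu$ of $H$ *encodes* $\phi$ if, for every world $X$ containing all the other edges,
$$G\leadsto X\iff\{j:e_j\in X\}\text{ satisfies }\phi .$$

**Lemma 2.6.** *If every such $\phi$ can be encoded in polynomial time with $G\in\mathcal G$ and $H\in\mathcal H$, then $\mathsf{PHom}(\mathcal G,\mathcal H)$ has no FPRAS unless RP = NP.*

*Proof.* Give each $e_j$ probability $p=2^{-\nu-2}$, and every other edge probability 1. If $\phi$ can be satisfied with at most $t$ true variables, the query has probability at least $p^t$. Otherwise its probability is at most $2^\nu p^{t+1}=p^t/4$. An FPRAS would thus put Vertex Cover in BPP, which implies RP = NP. ∎

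## 3. Results in the Labelled Setting

**Queries of Bounded Width.** We begin with the algorithm, which we use in both settings. A loop counts as a directed cycle.

**Theorem 3.1.** *Let $G$ be a labelled acyclic query of width $w$, and let $H$ be any probabilistic graph. The probability of the event*
$$\{X: G\leadsto X\text{ or }X\text{ has a directed cycle}\}$$
*can be approximated in time $n^{O(w)}\mathrm{poly}(1/\epsilon)$.*

*Proof.* Delete the edges of probability zero. If no edge remains, return 0. Fix $w$ directed paths covering $G$. We construct events and explorations for Theorem 2.5.

*The events.* Call a set $R$ of query edges *final* if, with each edge, it contains all edges leaving the head of that edge. Its *boundary* $\partial R$ is the set of vertices incident both to an edge in $R$ and to an edge outside $R$.

A final set meets each covering path in a suffix, possibly empty. Hence there are $n^{O(w)}$ final sets, and we can enumerate them. Say that a covering path is *cut* at the vertex where this suffix starts, or at its last vertex if the suffix is empty.

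Every $v\in\partial R$ is such a cut vertex. If some edge entering $v$ is in $R$, then all edges leaving $v$ are in $R$. Some other edge entering $v$ is then outside $R$, and a covering path through that edge is cut at $v$. If no edge entering $v$ is in $R$, then some edge leaving $v$ is in $R$, and a covering path through it is cut at $v$. Thus $|\partial R|\le w$.

Let $\mathcal A$ consist of the nonempty events among the following.

- For $a,b\in V$, the event $\mathrm{Reach}(a,b)$ that $X$ has a directed path from $a$ to $b$. In particular, $\mathrm{Reach}(a,a)=\top$.
- For a final set $R$ and a map $g\colon\partial R\to V$, the event $A(R,g)$ that $X$ has a directed cycle or a match of $R$ extending $g$.

There are $n^{O(w)}$ events, all increasing. Our target is $A(E_G,\emptyset)$, where $E_G$ is the edge set of $G$. If it is empty we return 0.

Membership is decidable in time $n^{O(w)}$, by dynamic programming over the pairs $(R,g)$. To look for a match of $R$, choose a minimal edge $f$ of $R$, try each image of $f$ consistent with $g$, and continue with the final set $R\setminus\{f\}$. Only the images of its boundary need to be remembered. Testing the world $E$ also decides which events are empty.

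*The explorations.* A *backward search* maintains a set of marked vertices. While some edge of $H$ with a marked head is unprocessed, it processes the first such edge in a fixed order. It inspects that edge, unless it has already done so, and marks the tail if the edge is present.

The exploration $D[e,U,u]$ has as parameters an optional edge $e$, a set $U\subseteq V$ with $|U|\le w$, and a vertex $u$. It proceeds as follows.

1. Inspect $e$, if it is given.
2. Mark $U$ and run a backward search to completion.
3. Mark $u$ and resume the search until it is complete again.
4. Inspect all remaining edges in the fixed order.

We write $D[U,u]$ when $e$ is omitted. Let $\mathcal D$ be the set of these $n^{O(w)}$ explorations. It remains to show that $\mathcal D$ resolves $\mathcal A$. Fix $A\in\mathcal A$ and $X\in A$. The residuals below are nonempty by (R1), so they belong to $\mathcal A$.

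*Case 1: $A=\mathrm{Reach}(a,b)$.* Take $S_j=D_j(X)$ for $D=D[\emptyset,b]$. The search marks $a$. Following the edges through which vertices were first marked gives a simple path $Q$ from $a$ to $b$ in $X$, whose edges are inspected from last to first. So $Q\cap S_j$ is a suffix of $Q$, leading from some vertex $v$ to $b$. The event $\mathrm{Reach}(a,v)$ is a residual: the rest of $Q$ gives (R1), and the suffix gives (R2).

*Case 2: $A=A(R,g)$ and $X$ has a directed cycle.* Choose an edge $e=(b,a)$ on a cycle, and use $D[e,\emptyset,b]$. Define $Q$ and $v$ as in Case 1. The path $Q$ avoids $e$, because it is simple and starts at $a$. For $j\ge1$, the event $\mathrm{Reach}(a,v)$ again satisfies (R1). For (R2), a path from $a$ to $v$, the inspected suffix of $Q$, and $e$ together form a closed walk.

*Case 3: $A=A(R,g)$ and $X$ is acyclic.* If $R$ is empty, then $A=\top$ and any exploration works. Otherwise let $h$ be a match of $R$ in $X$ extending $g$. List the distinct heads of the edges of $h(R)$ as $u_1,\dots,u_r$, following a topological order of $X$. Put
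$$I_i=\{e\in E:\text{the head of }e\text{ reaches one of }u_1,\dots,u_i\text{ in }X\},$$
where paths of length zero are allowed. Thus $\emptyset=I_0\subseteq I_1\subseteq\cdots\subseteq I_r$, and $h(R)\subseteq I_r$.

We first describe $I_i$ by at most $w$ vertices. On each covering path, take the last edge $f\in R$, if there is one, such that the head of $h(f)$ lies in $\{u_1,\dots,u_i\}$. Let $U_i$ be the set of these heads. The part of a covering path in $R$ is a suffix, which $h$ maps to a directed walk in $X$. So each of $u_1,\dots,u_i$ reaches $U_i$, and a backward search from $U_i$ inspects exactly $I_i$.

It follows that $D[U_{i-1},u_i]$ has inspected $I_{i-1}$ after Step 2, and $I_i$ after Step 3. Concatenate the sets inspected during Step 3 for $i=1,\dots,r$, and finish with Step 4 of $D[U_{r-1},u_r]$. This gives a chain $S_0\subset\cdots\subset S_m$ of the required form.

Let $S$ belong to this chain, and put $R'=\{f\in R:h(f)\notin S\}$. We claim that $R'$ is final. If $S\supseteq I_r$, then $R'$ is empty. Otherwise $I_{i-1}\subseteq S\subseteq I_i$ for some $i$. Let $f\in R'$, and let $f'$ leave the head of $f$, so that $f'\in R$. Since $h(f)\notin I_{i-1}$, the head of $h(f)$ is $u_t$ for some $t\ge i$. The head of $h(f')$ comes strictly after $u_t$ in the topological order, so it reaches none of $u_1,\dots,u_i$. Hence $h(f')\notin I_i$, and $f'\in R'$ as claimed.

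Let $g'$ be the restriction of $h$ to $\partial R'$. We check that $A(R',g')$ is a residual at $S$. Condition (R1) holds because $h(R')\subseteq X\setminus S$.

For (R2), let $Z\in A(R',g')$ contain $X\cap S$. If $Z$ has a cycle, then $Z\in A$. Otherwise $R'$ has a match $h'$ in $Z$ extending $g'$. Also $h$ is a match of $R\setminus R'$ in $Z$. Every vertex incident to both $R'$ and $R\setminus R'$ lies in $\partial R'$, where $h$ and $h'$ agree. They therefore combine into a match of $R$ in $Z$. This match extends $g$, because every vertex of $\partial R$ incident to $R'$ also lies in $\partial R'$. So $Z\in A$.

Theorem 2.5 now gives the result. ∎

**Instances in PT and DAG.** Excluding zigzags and stars bounds the width.

**Proposition 3.2.** *For fixed $k$, labelled polytree queries with no $\mathrm{Zig}_k$, $\mathrm{Star}^+_k$ or $\mathrm{Star}^-_k$ minor admit an FPRAS on DAG instances.*

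*Proof.* If $k$ leaves are the heads of their edges, contracting all other edges gives $\mathrm{Star}^+_k$. Symmetrically, fewer than $k$ leaves are tails. By Lemma 2.1, the width is at most $4k^2$. No world has a cycle, so Theorem 3.1 approximates the probability of the query. ∎

**Instances in DWT.** On out-trees, only one kind of star matters.

**Proposition 3.3.** *For fixed $k$, labelled polytree queries with no $\mathrm{Zig}_k$ or $\mathrm{Star}^+_k$ minor admit an FPRAS on DWT instances.*

*Proof.* We first show that the query has at most $2k^2$ sinks. Let $T$ be its smallest subtree containing all sinks. We may assume that $T$ has an edge. All leaves of $T$ are sinks, so there are fewer than $k$ of them. By Lemma 2.1, at most $2k^2$ directed paths cover $T$, and each contains at most one sink.

Every query vertex reaches a sink, and every vertex of $H$ has at most one in-neighbour. A match is therefore determined by the images of the sinks, and we can list all matches in polynomial time. The probability that a given match is present is a product of edge probabilities. Apply Lemma 2.3. ∎

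**Zigzags and Stars.** A closed class that includes Zig contains 2WP, because every two-way path is a subdivision of a subpath of some $\mathrm{Zig}_k$. It is shown in [ABGM25, Section 3] that $\mathsf{PHom}_L(\mathrm{2WP},\mathrm{DWT})$ has no FPRAS unless RP = NP, even with two labels. For stars we use a variant of their encoding for DWT queries.

**Proposition 3.4.** *Let $\mathcal G$ be closed, and assume RP ≠ NP. If $\mathcal G$ includes Star⁺, then $\mathsf{PHom}_L(\mathcal G,\mathrm{DWT})$ has no FPRAS. If $\mathcal G$ includes Star⁻, then $\mathsf{PHom}_L(\mathcal G,\mathrm{PT})$ has no FPRAS. Two labels suffice.*

*Proof.* The query is an out-tree made of $M$ paths from the root, the $i$-th spelling $ab^ia$. The instance has a root $z$ and $a$-labelled edges $e_j=(z,x_j)$. For each clause $i$ containing variable $j$, add a fresh path from $x_j$ spelling $b^ia$.

The only $a$-edges followed by a $b$-edge are the $e_j$. So the root must map to $z$, and the $i$-th path can be matched exactly when $e_j$ is present for some variable $j$ of clause $i$. This encodes $\phi$, and Lemma 2.6 applies. For Star⁻, reverse all edges of both graphs. ∎

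**Arbitrary Instances.** Every closed class contains 1WP, for which hardness on All is proved in [ABGM25]. We show that it holds on almost acyclic instances.

**Proposition 3.5.** *Unless RP = NP, one-way path queries over two labels admit no FPRAS on instances that become acyclic after deleting one vertex.*

*Proof.* Take $a$-labelled edges $e_j=(z,x_j)$. For each clause $i$ containing $j$, add a fresh path from $x_j$ back to $z$ spelling $b^i$. Every cycle passes through $z$. The query spells $ab^1ab^2\cdots ab^Ma$.

Every $a$-edge leaves $z$, and no $b$-edge does. So a match of the factor $ab^ia$ must use some $e_j$ followed by the path for clause $i$ and variable $j$. Conversely, a satisfying assignment provides such a cycle for each clause, and some $e_j$ for the final $a$. This encodes $\phi$. ∎

Since DWT ⊆ PT ⊆ DAG ⊆ All, the labelled column of Table 1 follows.

## 4. Results in the Unlabelled Setting

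Without labels, a pendant out-tree or in-tree can be folded onto its longest path. We first isolate the part of a query that remains after removing these trees.

**The Trunk of a Query.** Let $G$ be a polytree. Deleting an edge $(a,b)$ leaves a *tail side* containing $a$ and a *head side* containing $b$. Call the edge an *out-stem* if its head side is an out-tree rooted at $b$, possibly a single vertex. The edge and its head side then form an *out-branch* at $a$. Define *in-stems* and *in-branches* symmetrically. These notions always refer to the original query $G$.

Start with $T=G$. While $T$ contains an out-stem or an in-stem, delete it from $T$ together with its head side or its tail side, respectively. We call the resulting nonempty subtree $T$ the *trunk*. It contains no stem. At every step, and hence at the end, $G$ consists of $T$ with out-branches and in-branches attached.

For a trunk vertex $a$, let $\alpha(a)$ and $\beta(a)$ be the largest heights of the out-branches and in-branches attached to the trunk at $a$, or 0 if there are none. Let $\mathrm{out}_X(v)$ and $\mathrm{in}_X(v)$ be the suprema of the lengths of directed walks in $X$ that start and end at $v$, respectively. An out-tree of height $\alpha$ has a match sending its root to $v$ exactly when $\mathrm{out}_X(v)\ge\alpha$. So $G\leadsto X$ if and only if $T$ has a match $h$ in $X$ with
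$$\mathrm{out}_X(h(a))\ge\alpha(a)\quad\text{and}\quad\mathrm{in}_X(h(a))\ge\beta(a)\qquad\text{for every vertex }a\text{ of }T.\tag{1}$$

In particular, $G$ is equivalent to the polytree $G^*$ obtained from $T$ by attaching, at each $a$, one outgoing path of length $\alpha(a)$ and one incoming path of length $\beta(a)$. Both $T$ and $G^*$ are computable in polynomial time.

**Lemma 4.1.** *If $G$ has no $\mathrm{Zig}_k$ or $\mathrm{Hook}^\pm_k$ minor, then $T$ has width at most $4k^2$. If $G$ also has no $\mathrm{Comb}^\pm_k$ minor, then $G^*$ has width at most $12k^3$.*

*Proof.* Both claims are clear if $T$ is a single vertex. Otherwise, let $b$ be a leaf of $T$ that is the head of its trunk edge. This edge is not an out-stem, so an in-branch is attached at $b$. Given $k$ such leaves, keep the trunk edge and the stem of one in-branch at each, and contract everything else. The result is $\mathrm{Hook}^+_k$. Symmetrically, fewer than $k$ leaves of $T$ are tails. Lemma 2.1 gives the first claim.

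Now let $P$ be a directed path in $T$ with last edge $(a,b)$. This edge is not an out-stem, so its head side contains an edge $f$ pointing towards $b$. Suppose that out-branches are attached at $k$ vertices of $P$ other than $b$. At each of them, keep one out-stem and the outgoing edge of $P$. Keep $f$ as well, and contract everything else. The result is $\mathrm{Comb}^+_k$.

So at most $k$ vertices of $P$ have $\alpha>0$. Symmetrically, at most $k$ have $\beta>0$. Applying this to a cover of $T$ shows that $G^*$ has width at most $4k^2(1+2k)\le12k^3$. ∎

**Instances in DAG and All.** We can now apply the algorithm of Section 3.

**Proposition 4.2.** *For fixed $k$, unlabelled polytree queries with no $\mathrm{Zig}_k$, $\mathrm{Hook}^\pm_k$ or $\mathrm{Comb}^\pm_k$ minor admit an FPRAS on arbitrary instances.*

*Proof.* Replace $G$ by $G^*$, which has bounded width by Lemma 4.1. The vertices of a polytree can be given integer levels that increase by one along every edge. Reducing the levels modulo $\ell$ gives a match in the directed cycle of length $\ell$. So every world with a cycle satisfies $G^*$, and the event of Theorem 3.1 is exactly $\{X:G^*\leadsto X\}$. ∎

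**Instances in PT.** On polytrees, combs need not be excluded.

**Proposition 4.3.** *For fixed $k$, unlabelled polytree queries with no $\mathrm{Zig}_k$ or $\mathrm{Hook}^\pm_k$ minor admit an FPRAS on PT instances.*

*Proof.* The trunk $T$ is a single vertex or is covered by at most $4k^2$ directed paths. A polytree has at most one directed walk from one vertex to another. So a match of $T$ in $H$ is determined by the images of at most $8k^2$ vertices, and we can list all matches.

For each match $h$, let $A_h$ be the event that all edges of $h(T)$ are present and (1) holds. The query event is the union of the $A_h$. By Lemma 2.3, it suffices to compute $\mu(A_h)$ in polynomial time.

Every world $X$ is acyclic. Hence $x=\mathrm{out}_X$ and $y=\mathrm{in}_X$ form the unique solution, with values in $\{0,\dots,|V|-1\}$, of
$$x_v=\max\bigl(\{0\}\cup\{1+x_u:(v,u)\in X\}\bigr),\qquad y_v=\max\bigl(\{0\}\cup\{1+y_u:(u,v)\in X\}\bigr).$$
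Thus $\mu(A_h)$ is the sum of $\mu(X)$ over the triples $(X,x,y)$ that satisfy these equations, meet the bounds in (1), and have $h(T)\subseteq X$.

Root the underlying tree of $H$. For a vertex $v$ with parent $u$, tabulate the total weight of the choices below $v$ that satisfy all constraints in the subtree of $v$. The table is indexed by $x_v,y_v,x_u,y_u$ and the status of the edge between $u$ and $v$. To compute an entry, incorporate the children of $v$ one at a time, remembering the two running maxima in the equations for $v$. The root is treated in the same way, without a parent. All tables have polynomial size, so the sum is computable in polynomial time. ∎

**Zigzags, Hooks and Combs.** It is shown in [ABGM25, Section 4] that $\mathsf{PHom}_U(\mathrm{2WP},\mathrm{PT})$ has no FPRAS unless RP = NP. This handles Zig. For the remaining families, we identify clauses by path lengths.

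**Proposition 4.4.** *If a closed class $\mathcal G$ includes Hook⁺ or Hook⁻, then $\mathsf{PHom}_U(\mathcal G,\mathrm{PT})$ has no FPRAS unless RP = NP.*

*Proof.* By reversing edges, it suffices to treat Hook⁺. The query has a vertex $r$. For each clause $i$, it has a directed path of length $i+1$ from $r$ to a vertex $v_i$, and a fresh directed path of length $M+2$ into $v_i$. This is a subdivision of $\mathrm{Hook}^+_M$.

The instance has edges $e_j=(z,x_j)$. For each clause $i$ containing $j$, add a directed path of length $i$ from $x_j$ to a fresh vertex $v_{ij}$. Add also a fresh directed path of length $M+2$ into $v_{ij}$, which we call a *long path*. The instance is a polytree, and a satisfying assignment gives a match sending $r$ to $z$.

Conversely, consider any match. The vertices $v_{ij}$ are the only ones at which a walk of length $M+2$ ends, so each $v_i$ maps to one of them. The image of $r$ therefore has walks of both lengths $M$ and $M+1$ to such vertices. A vertex of a long path reaches only one of them, at a single distance. Every other vertex except $z$ reaches them only at distances at most $M$. So $r$ maps to $z$. The path from $r$ to $v_i$ then uses some $e_j$, and its length forces it to end at $v_{ij}$. Hence clause $i$ is satisfied. Apply Lemma 2.6. ∎

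**Proposition 4.5.** *If a closed class $\mathcal G$ includes Comb⁺ or Comb⁻, then $\mathsf{PHom}_U(\mathcal G,\mathrm{DAG})$ has no FPRAS unless RP = NP.*

*Proof.* It suffices to treat Comb⁺. Put $L_i=2(M+1-i)$. The query has a spine $v_1\to\cdots\to v_{M+1}$, a further directed path of length $2M+1$ into $v_{M+1}$ (the *long path*), and a directed path of length $L_i$ out of each $v_i$ with $i\le M$. This is a subdivision of $\mathrm{Comb}^+_M$.

The instance has a copy $v'_1\to\cdots\to v'_{M+1}$ of the spine with its long path, and disjoint edges $e_j=(x_j,y_j)$. For each clause $i$ containing $j$, add a fresh directed path of length $L_i-1$ from $v'_i$ to $x_j$. The instance is acyclic.

Let $X$ contain all edges other than the $e_j$. We have $\mathrm{out}_X(v'_{M+1})=0=L_{M+1}$. By downward induction, $\mathrm{out}_X(v'_i)\le L_i$ for $i\le M$, with equality exactly when clause $i$ is satisfied. Indeed, a walk starting along the spine has length at most $1+L_{i+1}<L_i$, and any other walk from $v'_i$ attains length $L_i$ only by using $e_j$ for a variable $j$ of clause $i$.

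It remains to show that every match sends each $v_i$ to $v'_i$. The only vertex at which a walk of length $2M+1$ ends is $v'_{M+1}$, so $v_{M+1}$ maps there. The vertex $v_M$ has an outgoing path of length 2, so it cannot map into the long path and must map to $v'_M$. The remaining images are forced, because $v'_{i-1}$ is the only in-neighbour of $v'_i$ for $2\le i\le M$. Thus the pair encodes $\phi$, and Lemma 2.6 applies. ∎

This proves the unlabelled column of Table 1 and completes the proof of Theorem 2.2.

## 5. Arbitrary Query Classes

We now let $\mathcal G$ be any class of query graphs, each with its own labels. This includes classes of unlabelled queries. An *FPTRAS* approximates the query probability in time $f(G)\,\mathrm{poly}(n,1/\epsilon)$, for some computable function $f$. Our hardness assumption is the following.

> **(W)** No W[1]-hard problem has a bounded-error randomized fixed-parameter algorithm.

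**Critical Models.** A *model* of $G$ is a graph $F$ without isolated vertices such that $G\leadsto F$. A homomorphism is *edge-injective* if distinct edges have distinct images. A model $F$ is *critical* if every edge-injective homomorphism from a model of $G$ to $F$ is an isomorphism.

**Lemma 5.1.** *The critical models of $G$ have at most as many edges as $G$, and can be computed from $G$. Moreover, $G\leadsto X$ if and only if some critical model has an edge-injective homomorphism to $X$.*

*Proof.* The image of $G$ in a critical model $F$ is itself a model, and its inclusion in $F$ is edge-injective. So it equals $F$. There are thus finitely many candidates, and each can be tested against the finitely many models that have no more edges and use only its labels.

The "if" direction follows by composing homomorphisms. Conversely, suppose that $G\leadsto X$. The image of $G$ is a model with an edge-injective homomorphism to $X$. Among all such models, choose $F$ with the fewest edges and, subject to that, the most vertices. An edge-injective homomorphism from a model $F'$ to $F$ is bijective on edges, by the first choice. It is then surjective on vertices, and hence bijective on vertices by the second choice. So $F$ is critical. ∎

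Treewidth below refers to the underlying simple undirected graph.

**Theorem 5.2.** *Let $\mathcal G$ be a recursively enumerable class of queries, and let $\mathcal H$ be DAG or All. Let $\mathcal F$ be the class of graphs in $\mathcal H$ that are critical models of some query of $\mathcal G$.*

1. *If $\mathcal F$ has bounded treewidth, then $\mathsf{PHom}(\mathcal G,\mathcal H)$ has an FPTRAS.*
2. *Otherwise, assuming (W), it has no FPTRAS, and in particular no FPRAS.*

We use two published results.

- **(F1)** Self-join-free conjunctive queries of bounded hypertree width admit a combined FPRAS on tuple-independent databases [vBM23, Theorem 1]. This covers self-join-free queries of bounded treewidth with unary and binary atoms.
- **(F2)** Let $\mathcal U$ be a recursively enumerable class of undirected graphs of unbounded treewidth. The following problem is W[1]-hard, parameterized by the size of $U$ [GSS01, G07]; see also [M10]. The input is $U\in\mathcal U$ and a graph $K$ with a vertex partition $(V_a)_{a\in V(U)}$. The question is whether one can choose $x_a\in V_a$ so that $x_ax_b$ is an edge of $K$ for every edge $ab$ of $U$.

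*Proof of (1).* We remove self-joins by colour coding [AYZ95]. Compute the critical models of $G$ that lie in $\mathcal H$. The others have no homomorphism to $H$.

Let $F$ be one of them, with edge set $E_F$ of size $k$. Composing a $k$-perfect hash family on $E$ with all bijections to $E_F$ gives $2^{O(k\log k)}\mathrm{poly}(n)$ maps $\chi\colon E\to E_F$. For every injection $\iota\colon E_F\to E$, one of these maps satisfies $\chi\circ\iota=\mathrm{id}$.

Let $A_{F,\chi}$ be the event that $F$ has a match $h$ with $\chi(h(f))=f$ for all $f\in E_F$. By Lemma 5.1, the union of these events, over all $F$ and $\chi$, is $\{X:G\leadsto X\}$.

Give each edge $f$ of $F$ its own relation symbol, unary if $f$ is a loop. Turn an instance edge $e$ into a fact of the relation for $\chi(e)$, provided that their labels agree and that $e$ is a loop if $\chi(e)$ is. Discard the other edges. Each edge yields at most one fact, so the facts are independent. Now $A_{F,\chi}$ is the event that a self-join-free query of bounded treewidth holds. It has a polynomial-time membership test, and an FPRAS by (F1). Lemma 2.3 gives the FPTRAS. ∎

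*Proof of (2).* Apply (F2) to the class $\mathcal U$ of underlying graphs of members of $\mathcal F$, which is recursively enumerable by Lemma 5.1. Given $(U,K)$, enumerate $\mathcal G$ until finding a query $G$ with a critical model $F\in\mathcal H$ whose underlying graph is $U$, up to isomorphism. The time taken depends only on $U$.

Build $H$ on the vertices of $K$. For each edge $(a,b)$ of $F$ with $a\ne b$, add an edge $(x,y)$ with the same label for all adjacent $x\in V_a$ and $y\in V_b$. For each loop of $F$ at $a$, add a loop with the same label at every vertex of $V_a$. The map $c$ sending $V_a$ to $a$ is a homomorphism from $H$ to $F$. In particular, $H$ is acyclic if $F$ is, so $H\in\mathcal H$.

Let $F$ have $k$ edges. We may assume that $m\ge1$. Give every edge of $H$ probability $p=1/(4m^{k+1})$. If $(U,K)$ has a solution, then $H$ contains a copy of $F$, so the query has probability at least $p^k$.

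Conversely, suppose that a world $X$ with at most $k$ edges satisfies $G$, and discard its isolated vertices. Then $c(X)$ is a model contained in $F$, so $c(X)=F$ by criticality. Thus $c$ is edge-injective on $X$, and criticality makes it an isomorphism from $X$ to $F$. Its inverse is a solution of $(U,K)$.

So if there is no solution, every world satisfying $G$ has at least $k+1$ edges. The query then has probability at most $m^{k+1}p^{k+1}=p^k/4$. An FPTRAS run with $\epsilon=1/2$ distinguishes the two cases, contradicting (W). ∎

## 6. Consequences

**The Two Open Cases.** The classes 1WP and DWT include none of Zig, Hook^± or Comb^±, because each of these families has members with a vertex of in-degree at least two. The closed class of two-way paths with at most $k$ changes of direction includes none of them either. Theorem 2.2 gives:

**Corollary 6.1.** *The problems $\mathsf{PHom}_U(\mathrm{1WP},\mathrm{All})$ and $\mathsf{PHom}_U(\mathrm{DWT},\mathrm{All})$ admit an FPRAS. So do unlabelled two-way path queries with a bounded number of changes of direction, on arbitrary instances.*

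**Polytree and Acyclic Instances.** For the four query classes of [ABGM25], approximability is the same on PT and on DAG. This fails for other closed classes. Consider the directed paths with any number of outgoing and incoming directed paths attached. This class is closed and includes both comb families. It contains neither $\mathrm{Zig}_2$ nor $\mathrm{Hook}^\pm_2$, because in each of its members all vertices of in-degree or out-degree at least two lie on one directed path. Its unlabelled problem therefore has an FPRAS on PT, but none on DAG unless RP = NP.

**Bounded DAG-Width.** Acyclic graphs have DAG-width 1, and adding a vertex increases DAG-width by at most one; see [BDHKO12] for this parameter. Proposition 3.5 thus gives:

**Corollary 6.2.** *Unless RP = NP, labelled one-way path queries admit no FPRAS on instances of DAG-width at most 2.*

**Queries That Are Not Trees.** On labelled acyclic instances, width determines approximability even without tree shape or closure under contraction.

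**Corollary 6.3.** *Assume (W). Let $\mathcal G$ be a recursively enumerable class of unlabelled acyclic queries closed under subdivision. Then $\mathsf{PHom}_L(\mathcal G,\mathrm{DAG})$ has an FPRAS if $\mathcal G$ has bounded width, and has no FPTRAS otherwise.*

*Proof.* The upper bound is Theorem 3.1. Suppose that the width is unbounded. For every $k\ge2$, some member of $\mathcal G$ has pairwise incomparable edges $f_{ij}$, for $1\le i<j\le k$. Subdivide each $f_{ij}$ into seven edges. Label the third by $i$ and the fifth by $j$, and give every other edge of the graph a fresh label. Call this query $G$. Let $F$ be obtained by identifying, for each $i$, all edges labelled $i$ into one edge $e_i$.

The graph $F$ is acyclic. A walk that stays on the subdivision vertices meets the $e_i$ in increasing order. A cycle would therefore contain a directed path of the original graph, possibly of length zero, from the head of some $f_{ij}$ to the tail of some $f_{i'j'}$. Incomparability and the acyclicity of the original graph exclude this.

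Next, $F$ is a critical model of $G$. Let $\varphi\colon F'\to F$ be edge-injective, with $F'$ a model. Each label occurs at most once in $F$, and hence in $F'$. So a match of $G$ in $F'$ makes all the identifications above, and induces a homomorphism $\psi\colon F\to F'$. Both $\varphi\psi$ and $\psi\varphi$ preserve labels, so they fix every edge and are identities.

Finally, contracting the $e_i$ exhibits a $k$-clique as a minor of the underlying graph of $F$. So $F$ has treewidth at least $k-1$, and Theorem 5.2 applies. ∎

## 7. Conclusions and Future Work

Assuming RP ≠ NP, we have determined which closed classes of polytree queries admit a combined FPRAS on each of the six instance classes. Assuming (W), we have determined which recursively enumerable query classes admit an FPTRAS on acyclic and on arbitrary instances.

Several questions remain. We have not classified exact evaluation for closed classes. The criterion of Theorem 5.2 is computable but not syntactic, and we do not know whether, for unlabelled polytrees, it amounts to the cores of the queries having bounded width. If it does, then under (W) bounded core width would characterize the existence of an FPRAS on DAG and All for every recursively enumerable class of such queries. Finally, we have made no attempt to optimize exponents. The faster reliability algorithm in the current version of [FFG26] may help there.

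## Appendix A. Proof of Theorem 2.5

Write $N=|\mathcal A|$, and assume that $m\ge1$ and $\epsilon\le1/2$. We first suppose that we have weights $c_A$ satisfying
$$\tfrac14\le c_A\,\mu(A)\le4\qquad\text{for all }A\in\mathcal A.\tag{2}$$
We show how to find them at the end.

**The Markov Chain.** The states are the pairs $(A,X)$ with $A\in\mathcal A$, $X\in A$ and $\mu(X)>0$. Define
$$\rho(A,X)=\frac{c_A\,\mu(X)}{W},\qquad W=\sum_{A\in\mathcal A}c_A\,\mu(A).$$
By (2), each marginal $\rho(A)=c_A\mu(A)/W$ is at least $1/(16N)$.

Call two states *adjacent* if their worlds differ in at most one edge. From $(A,X)$, the chain stays put with probability $1/2$. Otherwise it chooses $A'$ uniformly in $\mathcal A$, and $X'$ uniformly among the $m+1$ worlds that differ from $X$ in at most one edge. If $(A',X')$ is a state, it moves there with probability $\min\{1,\rho(A',X')/\rho(A,X)\}$.

The chain is lazy and reversible with respect to $\rho$. Its Dirichlet form is
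$$\mathcal E(f)=\frac1{4N(m+1)}\sum_{\omega,\omega'}\min\{\rho(\omega),\rho(\omega')\}\,\bigl(f(\omega)-f(\omega')\bigr)^2,$$
where the sum is over ordered pairs of adjacent states.

**A Random Path.** For each state $(A,X)$, fix a chain $S_0\subset\cdots\subset S_m$ as in Definition 2.4, with residuals $A_0=A,A_1,\dots,A_m=\top$. Draw $(A,X)$ from $\rho$, and independently draw $Y$ from $\mu$. Exchange the two worlds on $S_j$:
$$X_j=(X\setminus S_j)\cup(Y\cap S_j),\qquad Y_j=(Y\setminus S_j)\cup(X\cap S_j).$$
Then $\mu(X_j)\mu(Y_j)=\mu(X)\mu(Y)>0$. Also $X_j\in A_j$, by (R1) and because $A_j$ is increasing. So $\omega_j=(A_j,X_j)$ is a state. Consecutive states are adjacent, and the path leads from $\omega_0=(A,X)$ to $\omega_m=(\top,Y)$.

**Claim A.1.** *For every $j$ and every state $\omega$, we have $\Pr[\omega_j=\omega]\le16N|\mathcal D|\,\rho(\omega)$.*

*Proof.* For $A,A'\in\mathcal A$, let $B(A,A')$ be the set of worlds $U$ such that every world of $A'$ containing $U$ lies in $A$. This event is increasing, and $B(A,A')\cap A'\subseteq A$. Increasing events are positively correlated under a product measure [H60], so
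$$\mu(B(A,A'))\le\mu(A)/\mu(A').$$
Since $Y_j\supseteq X\cap S_j$, condition (R2) gives $Y_j\in B(A,A_j)$.

Fix $A$ and $D\in\mathcal D$, and consider the pairs $(X,Y)$ for which $S_j=D_j(X)$. The world $Y_j$ agrees with $X$ on $D_j(X)$, so $D_j(Y_j)=D_j(X)$. We can therefore recover $S_j$ from $Y_j$ and undo the exchange. On these pairs, the map $(X,Y)\mapsto(X_j,Y_j)$ is thus injective and preserves weight.

Let $\omega=(A',Z)$. Summing over $A$ and $D$ gives
$$\Pr[\omega_j=\omega]\le|\mathcal D|\sum_{A}\frac{c_A}{W}\,\mu(Z)\,\mu(B(A,A'))\le|\mathcal D|\,\frac{\mu(Z)}{\mu(A')}=|\mathcal D|\,\frac{\rho(\omega)}{\rho(A')}.$$
The claim follows from $\rho(A')\ge1/(16N)$. ∎

**Mixing.** By the claim, the probability that $(\omega_{j-1},\omega_j)=(\omega,\omega')$ is at most $16N|\mathcal D|\min\{\rho(\omega),\rho(\omega')\}$. The endpoints $\omega_0$ and $\omega_m$ are independent, and $\omega_0$ has law $\rho$. For every real function $f$ on states, the Cauchy–Schwarz inequality therefore gives
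$$\begin{aligned}\mathrm{Var}_\rho(f)&\le\mathbb E\bigl[(f(\omega_0)-f(\omega_m))^2\bigr]\le m\sum_{j=1}^m\mathbb E\bigl[(f(\omega_{j-1})-f(\omega_j))^2\bigr]\\&\le\tau\,\mathcal E(f),\qquad\text{where }\tau=64N^2|\mathcal D|\,m^2(m+1).\end{aligned}$$
So the spectral gap is at least $1/\tau$.

Start the chain at $(\top,E)$, whose stationary probability is at least $\prod_ep_e/(16N)$. By the standard spectral bound, after $t$ steps its total variation distance from $\rho$ is at most $\rho(\top,E)^{-1/2}e^{-t/\tau}$. We can thus sample within distance $\eta$ of $\rho$ in $\mathrm{poly}(N,|\mathcal D|,n,\log(1/\eta))$ steps.

**Estimation.** Since $\mu(\top)=1$, we have
$$\mu(A)=\frac{c_\top\,\rho(A)}{c_A\,\rho(\top)}.$$
All marginals are at least $1/(16N)$. By Chernoff bounds, the frequencies in $O(N\epsilon^{-2}\log(N/\delta))$ independent samples estimate every $\mu(A)$ within a factor $1\pm\epsilon$, except with probability $\delta$. Here we choose $\eta$ so that the sampling errors sum to at most $\delta/2$.

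**Finding the Weights.** Begin with all edge probabilities equal to 1. Then $\mu(A)=1$ for every $A\in\mathcal A$, because a nonempty increasing event contains $E$. At each stage, choose an edge $e$ whose current probability $p'$ exceeds $p_e$, and lower it to $\max\{p_e,p'/2\}$. We reach the input probabilities after $K=\sum_e\lceil\log_2(1/p_e)\rceil$ stages, which is polynomial in $n$. If $K=0$ there is nothing to compute.

As a function of one edge probability $p'$, the probability of an increasing event has the form $a+bp'$ with $a,b\ge0$. Each stage therefore multiplies $\mu(A)$ by a factor in $[1/2,1]$.

Given an estimate $\hat q_A$ within a factor $1\pm\epsilon$ of the value before a stage, let $c_A$ be the power of two with $1\le c_A\hat q_A<2$. After the stage, $c_A\mu(A)$ lies in $[1/3,4]$, so (2) holds. The procedure above then gives fresh estimates within a factor $1\pm\epsilon$, so errors do not accumulate. We abort if an empirical frequency is zero. With $\delta=1/(8K)$, all stages succeed with probability at least $7/8$.

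All numbers used have polynomial bit length. The random choices can be simulated with fair bits, at a total cost of at most $1/8$ in success probability. The estimates of the last stage are the required approximations. ∎
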